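\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{mdframed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hz}{\widehat{\mathbf{z}}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\Kp}{K_{\mathbf{p}}}
\newcommand{\KR}{K_{\mathbb{R}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
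\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Adelic Universal Approximation via Minimal Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can combine real and $p$-adic inputs by letting $p$-adic balls decide which of finitely many experts is evaluated. Guigon, Dixon, Randon-Furling and Sander proved that such networks are universal on $\KR\times\prod_i\Z_{p_i}^{d_i}$, for $\KR$ compact and connected and for arbitrary dense families of experts. We give a simpler proof of their theorem, with the same hypotheses and conclusion. At each value of the gating variable, some expert is accurate. It remains accurate on a congruence class around that value, and a smallest cover by such classes is a partition. One argument serves all outputs, real and $p$-adic. It needs no uniform continuity, no explicit grid and no intermediate approximant, and it never has to combine two errors.
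\end{abstract}

\section{Introduction}

Real and $p$-adic coordinates behave differently when local approximations are pieced together. Along a real interval, a switch from one network to another generally creates a jump. On $\Z_p$, congruence classes are open, so one can use a different network on each class and keep a continuous map. \citet{guigon} build an architecture for mixed inputs on this difference. Each output is computed by networks over its own field, the \emph{experts}, and the remaining $p$-adic coordinates select the expert. Their main result (their Theorem~2, restated as Theorem~\ref{thm:main} below) is that this architecture is universal.

\paragraph{The partition first, or the experts first.}
The original proof starts with the partition. Heine's theorem supplies a scale, and the gating space is cut into a grid at that scale. The target is frozen at the centres of the grid, each frozen map is approximated by an expert, and the two errors are combined. This is done for real outputs and then again for $p$-adic outputs, after a reduction that removes the real variable.

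We start with the experts. The inequality we want, ``error $<\varepsilon$'', is an open condition on the gating variable. Each expert therefore comes with an open set on which it already achieves the final accuracy. Nothing is left to estimate, and it only remains to pick disjoint balls inside these sets.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A three-step proof of the full theorem (Section~\ref{sec:results}).} It covers any number of primes, all dimensions and arbitrary dense families. It relies only on the basic facts listed in the first two paragraphs of Section~\ref{sec:background}.
\item \textbf{Two by-products (Section~\ref{sec:architecture}).} The same steps give the exact approximation error when the experts are not dense. With one gating prime, they also give the fewest possible balls.
\end{itemize}

\section{Background}
\label{sec:background}

\paragraph{$p$-adic numbers.}
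The ring $\Z_p$ is compact, and every integer prime to $p$ is a unit in it. The max norm $\norm{\cdot}_p$ on $\Q_p^d$ has its values in the countable set $\{0\}\cup p^{\Z}$. The ball $\{\bz:\norm{\bz-\bc}_p\le p^{-s}\}$ equals $\bc+p^s\Z_p^d$ and is open. See \citet{gouvea}.

\paragraph{Topology.}
Compactness passes to finite products, closed subsets and continuous images, and compact subsets of metric spaces are closed. The image of a continuous real function on a connected space is an interval. See \citet[Chapter~3]{munkres}.

\paragraph{Related approximation arguments.}
The results in this paragraph are cited for credit and are not used in the proof. Locally constant maps are well known to be dense among continuous maps on $p$-adic or profinite domains. Recent accounts are \citet[Lemma~4.2]{kisspal}, by uniform continuity, and \citet[Lemma~2.5]{demangos}, by a finite subcover. The closest precedent for our method is the proof of the zero-dimensional selection theorem of \citet[Theorem~2]{michael}. There, the domain is covered by the open sets on which a given candidate value is acceptable, and the cover is refined to a disjoint one. We borrow this idea, with experts as the candidate values. Step~2 below is the usual tube lemma, proved in place, and discarding nested balls is a standard ultrametric device. The use of connectedness for $p$-adic outputs comes from \citet{guigon}. Our contribution is to assemble these classical ideas into a shorter proof.

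\section{Notations}

We keep the setting of \citet{guigon}. The primes $p_1,\dots,p_M$ are distinct, and the dimensions $d_0,\dots,d_M$ and $n,n_1,\dots,n_M$ lie in $\N=\{0,1,\dots\}$. Products carry the max metric, and an empty product is a point.

\paragraph{Spaces.}
Given a non-empty compact connected set $\KR\subset\R^{d_0}$, put
\[
\Kp=\prod_{j=1}^M\Z_{p_j}^{d_j},\qquad
K_{\hp_i}=\prod_{j\ne i}\Z_{p_j}^{d_j},\qquad
K=\KR\times\Kp,\qquad
\cY=\R^n\times\prod_{i=1}^M\Q_{p_i}^{n_i}.
\]
Points of $K$ are pairs $(\bx,\bz)$ with $\bz=(\bz_1,\dots,\bz_M)$. Deleting the block $\bz_i$ from $\bz$ leaves $\hz_i\in K_{\hp_i}$.

\paragraph{Balls.}
A \emph{ball} of $\Kp$ or of $K_{\hp_i}$ is a product $\prod_j(\bc_j+p_j^{s_j}\Z_{p_j}^{d_j})$ over the relevant indices, with $\bc_j\in\Z_{p_j}^{d_j}$ and $s_j\in\N$.

\paragraph{Base approximators.}
Spaces of continuous maps carry the uniform distance $d_\infty$. We fix arbitrary dense subsets $\cF_\R\subset\cC(\KR,\R^n)$ and $\cF_{p_i}\subset\cC(\Z_{p_i}^{d_i},\Q_{p_i}^{n_i})$.

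\section{Universal approximation theorem}
\label{sec:results}

\begin{mdframed}[nobreak=true]
\begin{theorem}[{\citealp[Theorem~2]{guigon}}]\label{thm:main}
Let $S_\R$ and $S_{p_i}$, for $1\le i\le M$, consist respectively of the maps on $K$ of the form
\[
(\bx,\bz)\mapsto\sum_{U\in\cP}\ind_U(\bz)\,f_U(\bx)
\qquad\text{and}\qquad
(\bx,\bz)\mapsto\sum_{U\in\cP_i}\ind_U(\hz_i)\,g_U(\bz_i).
\]
Here $f_U\in\cF_\R$, $g_U\in\cF_{p_i}$, and $\cP$ and $\cP_i$ range over the finite partitions of $\Kp$ and $K_{\hp_i}$ into balls.

Then $S_\R$ is dense in $\cC(K,\R^n)$, each $S_{p_i}$ is dense in $\cC(K,\Q_{p_i}^{n_i})$, and $S_\R\times\prod_iS_{p_i}$ is dense in $\cC(K,\cY)$. This includes the case where $\cY$ is the proxi-adelic space $\cX=\R^{d_0}\times\prod_i\Q_{p_i}^{d_i}$.
\end{theorem}
\end{mdframed}

\noindent To treat all outputs together, fix a factor $Y$ of $\cY$ and write $K=A\times T$ as follows.
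\begin{center}
\begin{tabular}{llll}
\toprule
output $Y$ & expert domain $A$ & gating space $T$ & experts $A\to Y$\\
\midrule
$\R^n$ & $\KR$ & $\Kp$ & the elements of $\cF_\R$\\[2pt]
$\Q_{p_i}^{n_i}$ & $\KR\times\Z_{p_i}^{d_i}$ & $K_{\hp_i}$ & $(\bx,\bz_i)\mapsto g(\bz_i)$, with $g\in\cF_{p_i}$\\
\bottomrule
\end{tabular}
\end{center}
In both rows, the class in the theorem consists of the \emph{gated sums} $G(a,t)=\sum_U\ind_U(t)f_U(a)$, with one expert $f_U$ for each ball $U$ of a finite partition of $T$. Such a map is continuous, because it equals $f_U(a)$ on the open set $A\times U$.

With several primes, two balls can meet without being nested. We avoid this by using only some of the balls. Put $q=p_1\cdots p_M$, and call \emph{cell} any congruence class $t+q^kT$ with $t\in T$ and $k\in\N$.

\begin{lemma}[Cells]\label{lem:cells}
Cells are balls, and they form a basis of open sets of $T$. Two cells that meet are nested.
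\end{lemma}

\begin{proof}
Since $q/p_j$ is a unit of $\Z_{p_j}$, we have $t+q^kT=\prod_j(t_j+p_j^k\Z_{p_j}^{d_j})$. This is an open ball around $t$ whose radii tend to $0$ as $k\to\infty$. Two cells with a common point $u$ can be written $u+q^kT$ and $u+q^lT$, so one contains the other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $F\in\cC(A\times T,Y)$ and $\varepsilon>0$. Say that an expert $f$ \emph{fits} a point $t\in T$ if
\[
\norm{F(a,t)-f(a)}<\varepsilon\qquad\text{for all }a\in A.
\]
Call a cell \emph{good} if a single expert fits all its points.

\smallskip
\noindent\emph{Step 1: every point $t$ is fitted by some expert.}
For $Y=\R^n$, this is the density of $\cF_\R$. For $Y=\Q_{p_i}^{n_i}$, fix $\bx_0\in\KR$. Density gives $g\in\cF_{p_i}$ such that the error $\norm{F(\bx,\bz_i,t)-g(\bz_i)}_{p_i}$ is less than $\varepsilon$ for $\bx=\bx_0$ and all $\bz_i$. As a function of $\bx$, this error is continuous on the connected set $\KR$ and takes countably many values. It is therefore constant in $\bx$, so $g$ fits $t$.

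\smallskip
\noindent\emph{Step 2: every point $t$ lies in a good cell.}
Let $f$ fit $t$. The set $\{(a,u)\in A\times T:\norm{F(a,u)-f(a)}\ge\varepsilon\}$ is closed in $K$, hence compact. Its projection to $T$ is thus closed, and it is exactly the set of points that $f$ does not fit. By Lemma~\ref{lem:cells}, some cell around $t$ avoids it.

\smallskip
\noindent\emph{Step 3: a smallest cover by good cells is a partition.}
By compactness, finitely many good cells cover $T$. Take such a cover $\cP$ with as few cells as possible. None of its cells contains another, so they are disjoint by Lemma~\ref{lem:cells}. For each $U\in\cP$, choose an expert $f_U$ that fits all of $U$. The resulting gated sum $G$ equals $f_U$ on $A\times U$, so $\norm{F-G}<\varepsilon$ everywhere.

\smallskip
This proves density for each factor $Y$. Since $\cY$ carries the max metric, approximating each component gives density in $\cC(K,\cY)$.
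\end{proof}

\begin{remark}[Grids and the real variable]
Two companion statements of \citet{guigon} follow. If $k$ is the largest exponent used in $\cP$, splitting each cell into its finitely many classes modulo $q^kT$ rewrites $G$ over a uniform grid (their Remark~1). Also, every $F\in\cC(K,\Q_{p_i}^{n_i})$ is a uniform limit of maps that ignore $\bx$, so $F$ ignores $\bx$ (their Corollary~1).
\end{remark}

\section{Architecture}
\label{sec:architecture}

The proof of Theorem~\ref{thm:main} is complete. We now record what the same steps say about the gated layer.

\subsection{Experts that are not universal}

Density was used only in Step~1. Steps~2 and~3 therefore also apply to restricted experts, such as networks of fixed width, and show that the best achievable error is that of the hardest slice. This is an elementary analogue of the localisation formula of \citet{machado}.

\begin{corollary}
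Take any non-empty set $\cE\subset\cC(A,Y)$ as experts, and let $S$ be the class of its gated sums. For every $F\in\cC(A\times T,Y)$,
\[
\inf_{G\in S}d_\infty(F,G)=\sup_{t\in T}\ \inf_{f\in\cE}d_\infty\big(F(\cdot,t),f\big).
\]
\end{corollary}

\begin{proof}
Every slice $G(\cdot,t)$ of a gated sum belongs to $\cE$, which gives $\ge$. If $\varepsilon$ exceeds the right-hand side, every point is fitted by some expert, and Steps~2 and~3 give $G\in S$ with $d_\infty(F,G)\le\varepsilon$.
\end{proof}

\subsection{The number of balls}

When $T$ involves a single prime, every ball is a cell. Any gated sum with error less than $\varepsilon$ then provides a cover by good cells, so the partition of Step~3 has the fewest balls possible.

This can be far fewer than a grid needs. Take $F(x,z)=\abs{z}_p$ on $[0,1]\times\Z_p$, real experts that include the constants, and $\varepsilon=p^{-k}$. The map $F$ is constant on each cell $cp^j+p^{j+1}\Z_p$ with $1\le c<p$ and $0\le j<k$. The constant $\varepsilon/2$ fits the remaining cell $p^k\Z_p$. Hence $(p-1)k+1$ balls suffice. On the other hand, for $m<k$ the values of $F$ at $z=0$ and $z=p^m$ differ by $p^{-m}\ge2\varepsilon$, so $p^m\Z_p$ is not good. A uniform grid therefore needs at least $p^k$ balls.

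\section{Discussion and Perspectives}

\paragraph{What has been removed.}
The proof of \citet{guigon} is the only earlier proof of Theorem~\ref{thm:main} that we know. Like ours, it is elementary and rests on the compactness of $K$ and the connectedness of $\KR$. The table shows what becomes of its other ingredients, in the numbering of that paper.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.56\linewidth}p{0.38\linewidth}@{}}
\toprule
Original proof & Present proof\\
\midrule
Heine's theorem (Theorem~3), quoted & projection of a compact set (Step~2)\\
Grids, centres and diameter bounds (Proposition~1) & a smallest cover by cells (Lemma~\ref{lem:cells}, Step~3)\\
Frozen approximant and its error bound & not needed\\
Combination of two errors, by the triangle or ultrametric inequality & not needed\\
Reduction to targets independent of $\bx$ (Lemma~1, Corollary~1) & the error is constant in $\bx$ (Step~1)\\
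Two constructions (Propositions~2 and~3) & one construction\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Other routes.}
One could view $F$ as a map $T\to\cC(A,Y)$ and adapt the density of locally constant maps. This requires proving that the map is continuous, approximating it, and then moving the values of the approximant into the family of experts, which brings back the two errors. One could also quote the Stone--Weierstrass theorem and its non-archimedean version \citep{kaplansky}. That places the work inside two deeper theorems, and still leaves the passage to families of experts with no algebraic structure. Choosing the experts first avoids both detours.

\paragraph{Scope.}
Our argument does not say how small the cells must be. When a modulus of continuity of $F$ is known, the original construction gives an explicit resolution, and it remains the natural tool for that purpose.

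\end{document}
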